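\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{SGD Needs Incompressible Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much randomness stochastic gradient descent (SGD) needs. The task is to find an $\eps$-stationary point of an average of $n$ smooth non-convex functions, in arbitrary dimension, with $T$ gradient evaluations. For all $\eps^{-5}\le T\le n^{0.99}\eps^{-2}$, we prove that
\[
\Theta\Big(\Big(1+\frac{\eps^{-2}}{\log T}\Big)\log n\Big)
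\]
bits of entropy in the data order are necessary and sufficient. The lower bound holds for \emph{every optimizer}, even one with unlimited computation and unlimited random bits of its own. The upper bound is attained by plain SGD that reuses each batch for $\Theta(\log T)$ steps.

In particular, an order with $o(\eps^{-2})$ bits of entropy gives essentially no speedup over full-batch gradient descent, and one distribution over problems defeats all orders of low Kolmogorov complexity at once. When $\log n$ exceeds a constant times $T\log T$, the same bound holds for the number of random bits of algorithms that select their examples adaptively.
\end{abstract}

\section{Introduction}
SGD owes its speed to randomness. On an average of $n$ smooth functions, gradient descent (GD) reaches a point with gradient norm at most $\eps$ after $O(n\eps^{-2})$ gradient evaluations. SGD reads the examples in a random order and needs only $O(\eps^{-4})$ evaluations, whatever the size of the dataset or the model \cite{GL}. This analysis spends $\log n$ fresh random bits on every evaluation. An implementation expands one short seed into the entire order. It is natural to ask whether some clever expansion could keep the guarantee.

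Schwartzman \cite{Sch} introduced Kolmogorov complexity into the analysis of SGD. Following the entropy compression method \cite{MT}, he argues that, under certain assumptions, a run that fails to converge would yield a short description of its data order. Convergence then follows because a random order is incompressible. Such an argument says nothing about an order produced from a short seed, and it leaves open whether incompressibility is really required.

We show that for the classical stationarity guarantee it is required, for SGD and for anything that might replace it. We also find the amount required, up to a constant factor.

\paragraph{Overview of our results}
We normalize the smoothness, the gradient noise and the initial suboptimality to be at most $1$. An algorithm makes $T$ queries, each for the loss and gradient of one example at one point. The sequence of examples it reads is its \emph{order}. The algorithm is \emph{oblivious} if the order is drawn before training, as a standard data loader draws it. The part that chooses the query points is the \emph{optimizer}. We place no restriction on it, and we do not count its random bits. Our results are as follows.

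\begin{enumerate}
\item \emph{Compressible orders fail} (Theorem~\ref{thm:main}). Let
\[
R=D\log\frac{nD}{4eT},\qquad\text{where}\quad D=\Theta\Big(1+\frac{\eps^{-2}}{\log (2\min\{T,n\})}\Big).
\]
There is a distribution over problems on which every optimizer fails, with probability arbitrarily close to $1$, when given any order of Kolmogorov complexity below $R$. Likewise, an oblivious algorithm that solves all problems must draw its order with entropy at least $R/4$.

\item \emph{Adaptive selection does not help on large sample spaces} (Theorem~\ref{thm:adaptive}). An algorithm that may choose each example from everything it has seen needs at least $D(\log(n/4)-T\log(T+1))$ random bits in total.

\item \emph{SGD attains the bound} (Theorems~\ref{thm:upper} and~\ref{thm:tight}). It is enough to draw each batch from a pairwise independent family and use it for $\Theta(\log T)$ consecutive steps.
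\end{enumerate}

When $n$ is polynomial in $1/\eps$, the answer is $\Theta(\eps^{-2})$ bits throughout the range $\eps^{-5}\le T\le n^{0.99}\eps^{-2}$. This is a constant number of fresh bits for each step that GD would take. With $o(\eps^{-2})$ bits, the first result gives $T\ge n^{1-o(1)}\eps^{-2}$, which is nearly the cost of GD. The effect is due to non-convexity: for convex losses, $O(\log n)$ bits and $\mathrm{poly}(1/\eps)$ queries suffice (Section~\ref{sec:upper}).

The lower bound has two limitations. First, the guarantee of SGD does not depend on the dimension, and we use this freedom fully. Our hard problems have dimension at least $n^D$, and we give no efficient way to evaluate them. They therefore do not rule out cryptographic generators for efficiently computable losses. Second, the adaptive bound needs $\log n\gtrsim T\log T$. This covers stochastic optimization in which drawing one sample costs a sufficiently large polynomial number of bits. We leave open the case of adaptive selection on datasets of polynomial size, and the case of polynomial dimension.

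\paragraph{Outline of our techniques}
We use entropy compression in the opposite direction. Progress will force the order to contain a word that has no short description.

Consider first a game on a tree of depth $D$ whose edges are labeled by examples. At each node at least half of the $n$ labels are present, and a player can cross the edge labeled $x$ only while reading example $x$. To reach a leaf, the order must contain the labels on its path as a subsequence. Fewer than $2^R$ orders have fewer than $2^R\binom TD$ subsequences of length $D$. If this number is at most $(n/4)^D$, we can prune the tree so that none of these orders reaches a leaf.

The main work is to turn this game into a smooth loss. The obvious attempt gives every node $h$ its own direction $e_h$ and lets example $x$ pull the model toward $e_{hx}$. But the average of about $n$ orthogonal pulls has norm about $1/\sqrt n$, so every node is already nearly stationary. The pulls must share a common direction $g_h$, and we take them to be $e_{hx}+g_h$. Now the optimizer can average $T$ of them and land within $1/\sqrt T$ of $g_h$. A smooth loss can barely tell which examples were used to get there.

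We therefore make the model pass through $\frac12\log T$ copies of the space, halving the common part each time. After the last copy the individual parts are prominent again, and the game can continue. Each copy uses $\Theta(\eps^2)$ of the available decrease in the loss, which is why $D\approx\eps^{-2}/\log T$.

This creates a second difficulty. Gradients reveal the transpose of the halving map as well as the map itself. An optimizer that sees both $e_{hx}+g_h$ and $e_{hx}+g_h/4$ can solve for $g_h$. Our remedy is to define the loss on the \emph{cone} generated by the pulls and extend it to the whole space by a Moreau envelope. The extra information in the transpose always points out of this cone, and the projection inside the envelope removes it exactly.

\paragraph{Related work}
The number of gradient evaluations needed to find stationary points has been studied in depth \cite{CDHS,ACD,Fang}, with randomness treated as free. At the other extreme, deterministic algorithms gain little from the finite-sum structure \cite{AB,WS,EKZ}. Between these extremes, an elementary argument gives a lower bound of about $\log(n/T)$ bits, since with fewer bits most examples are never read. We are not aware of a published lower bound that is polynomial in $1/\eps$. Analyses of the data order \cite{MKR,Kol,Liu} give convergence rates for SGD under particular orders or conditions on the order. Our lower bound applies to all orders and optimizers together.

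The closest question was studied by Hoza and Klivans \cite{HK}. They run an estimator with $d$ outputs and $m$ random bits on $k$ adaptively chosen inputs, using only $m+O(k\log(d+1))$ bits, at the price of an error that grows with $d$. In our setting $m=\log n$ and $k=\eps^{-2}$. We show that without a dependence on $d$ the cost of optimization is the product $mk/\log T$, and not a sum. A later version of \cite{Sch} bounds the randomness that perturbed GD needs to leave a local minimum, which concerns the perturbations and not the data order.

We borrow several tools. Chain functions hidden by a random rotation are standard in lower bounds for optimization \cite{WS,CDHS}. Losses that make the iterate record the examples it has seen appear in \cite{AKL,KLMS}, for specific algorithms. Our pruning is a finite form of the bushy tree combinatorics used in computability theory \cite{KM}. The upper bound combines pairwise independent sampling \cite{CG}, batch reuse \cite{AAK} and a comparison with the full-gradient trajectory \cite{ALS}. We use neither the assumptions nor the theorems of \cite{Sch}.

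\paragraph{Structure of the paper}
Section~\ref{sec:prelim} fixes the model and collects standard facts. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} shows that SGD matches them.

\section{Preliminaries}\label{sec:prelim}
Logarithms are in base $2$. The dataset is $X=\{1,\dots,n\}$. A \emph{problem} in dimension $d$ consists of differentiable functions $f_x:\R^d\to\R$ for $x\in X$, with average $f$, such that:
\begin{enumerate}
\item every $f_x$ is $1$-smooth, that is, $\nabla f_x$ is $1$-Lipschitz;
\item $\norm{\nabla f_x(W)-\nabla f(W)}\le1$ for all $x$ and $W$;
\item $f(0)-\inf f\le 1$.
\end{enumerate}
A point $W$ is a \emph{solution} if $\norm{\nabla f(W)}\le\eps$.

\paragraph{Algorithms}
In query $t=1,\dots,T$, an algorithm picks $r_t\in X$ and $W_t\in\R^d$, and receives $f_{r_t}(W_t)$ and $\nabla f_{r_t}(W_t)$. It then outputs a point $W_{T+1}$. Its choices are arbitrary measurable functions of $n,d,T,\eps$, its coins and the earlier answers. A batch of size $b$ counts as $b$ queries. The order is $r=r_1\cdots r_T$.

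In an oblivious algorithm, $r$ does not depend on the answers. The optimizer, which picks the points $W_t$, may see all of $r$ in advance. An algorithm is \emph{correct} if it outputs a solution with probability at least $1/2$ on every problem in every dimension. We measure its randomness in the worst dimension.

\paragraph{Kolmogorov complexity and entropy}
We write $K(r)$ for prefix Kolmogorov complexity. The only property we need is Kraft's inequality, $\sum_r2^{-K(r)}\le1$ \cite{LV}. It implies that fewer than $2^R$ orders have $K(r)<R$.

Similarly, under any distribution, fewer than $2^R$ orders have probability above $2^{-R}$. If the remaining orders have total probability $p$, then the Shannon entropy is at least $pR$.

\paragraph{Projections}
We write $\Pi_Q$ for the Euclidean projection onto a closed convex set $Q$. It is $1$-Lipschitz.

\begin{lemma}\label{lem:cone}
Let $C$ be a closed convex cone, and let $Q$ be its intersection with the unit ball. Then $\ip{w}{\Pi_Cp}\ge\ip wp$ for all $w\in C$, and $\Pi_Qp=\Pi_Cp/\max\{1,\norm{\Pi_Cp}\}$.
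\end{lemma}
\begin{proof}
The point $q=\Pi_Cp$ satisfies $\ip{p-q}{q}=0$ and $\ip{p-q}{w}\le0$ for all $w\in C$. This gives the first statement, and the second is clear when $\norm q\le1$. Otherwise let $\hat q=q/\norm q$. For every $w\in Q$,
\[
\ip{p-\hat q}{w-\hat q}=\ip{p-q}{w}+(\norm q-1)(\ip{\hat q}{w}-1)\le0 ,
\]
so $\hat q=\Pi_Qp$.
\end{proof}

\begin{lemma}\label{lem:env}
Let $Q$ be compact and convex, let $a$ be a vector, and let $P$ be a symmetric matrix with $\norm P\le0.03$. Define
\[
G(y)=\max_{u\in Q}\ \ip{y+a}{u}-\tfrac12\norm u^2+\tfrac12\ip{u}{Pu}.
\]
The maximizer $u(y)$ is the unique fixed point of the contraction $u\mapsto\Pi_Q(y+a+Pu)$. It is $(1/0.97)$-Lipschitz in $y$, and $\nabla G(y)=u(y)$.
\end{lemma}
\begin{proof}
The objective is strongly concave, and the fixed point equation is its optimality condition. The equation gives $\norm{u(y)-u(y')}\le\norm{y-y'}+0.03\norm{u(y)-u(y')}$. Finally, $G$ is convex and $u(y)$ is a continuous choice of subgradient, so it is the gradient.
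\end{proof}

\section{Lower bounds on the randomness}\label{sec:lower}
In this section we build a problem from a tree, and show that solving it requires reading the labels of a leaf in order. We assume $n\ge4$ and $\eps\le10^{-4}$.

\paragraph{Notations}
\begin{itemize}
\item $s=\min\{T,n\}$ and $J=\lceil\frac12\log s\rceil$. Thus $2^{-J}\sqrt s\le1$.
\item $D=1+\big\lfloor\big((6000\eps)^{-2}-2\big)/(J+1)\big\rfloor$. Thus $D=\Theta(1+\eps^{-2}/\log(2s))$.
\item $M=2+(D-1)(J+1)$. Thus $2\le M\le(6000\eps)^{-2}$.
\item A \emph{word} $h$ is a finite sequence of elements of $X$, and $\varnothing$ is the empty word. The word $hx$ is a \emph{child} of $h$.
\item A \emph{tree} $\cT$ is a nonempty prefix-closed set of words of length at most $D$ with two properties. No word has two equal adjacent letters, and every word of length below $D$ has at least $n/2$ children in $\cT$. Its words of length $D$ are its \emph{leaves}.
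\item A \emph{subtree} $S$ is any nonempty prefix-closed subset of $\cT$. It is \emph{$x$-closed} if $h\in S$ and $hx\in\cT$ imply $hx\in S$.
\end{itemize}

\paragraph{Pruning the tree}
We first show that the leaves can avoid any small set of words.

\begin{claim}\label{cl:tree}
For every $\cB\subseteq X^D$ with $|\cB|<(n/4)^D$ there is a tree $\cT(\cB)$ with no leaf in $\cB$. Moreover, $\cB\subseteq\cB'$ implies $\cT(\cB')\subseteq\cT(\cB)$.
\end{claim}
\begin{proof}
Call a word $h$ \emph{light} if fewer than $(n/4)^{D-|h|}$ words of $\cB$ begin with $h$. Let $\cT(\cB)$ consist of the words that have no equal adjacent letters and whose prefixes, including the word itself, are all light.

The empty word is light. A light word of length below $D$ has fewer than $n/4$ children that are not light, and at most one more child repeats its last letter. This leaves at least $3n/4-1\ge n/2$ children. A light word of length $D$ is not in $\cB$. Enlarging $\cB$ can only shrink the set of light words.
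\end{proof}

\paragraph{From a tree to a cone}
Let $E$ be the orthogonal sum of $M$ \emph{blocks}, listed in the order
\[
(0,J),\quad(1,0),\dots,(1,J),\quad\dots,\quad(D-1,0),\dots,(D-1,J),\quad(D,0).
\]
The first block is spanned by one unit vector $e_\varnothing$, and we set $v_\varnothing=e_\varnothing$. For $j\ge1$, block $(j,k)$ has an orthonormal basis consisting of vectors $g_h$ and $e_{hx}$, for all $h\in X^{j-1}$ and $x\in X$. In this block we define
\[
v_{hx}=e_{hx}+2^{-k}g_h .
\]
Each block has its own copy of these vectors, and the block will be clear from the context. We write $u_\ell$ for the component of $u\in E$ in the $\ell$-th block.

Fix a tree $\cT$. For a subtree $S$, consider the vectors $v_h$ with $h\in S$, in all blocks. Let $V(S)$ be their span and $C(S)$ the cone of their nonnegative combinations. Let
\[
Q(S)=\{u\in C(S):\norm{u_\ell}\le1\text{ for every block }\ell\}.
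\]
We abbreviate $C=C(\cT)$ and $Q=Q(\cT)$. Both are products over the blocks, so we can project onto them one block at a time.

For each $x\in X$ we define a linear map $A_x:E\to E$. It is zero on the last block, and it sends every other block into the next one as follows.
\begin{itemize}
\item \emph{Halving.} From block $(j,k)$ with $k<J$, it sends $e_h\mapsto e_h$ and $g_h\mapsto g_h/2$. Hence $v_h\mapsto v_h$.
\item \emph{Branching.} From block $(j,J)$, it sends $e_h\mapsto v_{hx}$ if $hx\in\cT$, and all other basis vectors to $0$. Hence $v_h\mapsto v_{hx}$ if $hx\in\cT$, and $v_h\mapsto0$ otherwise.
\end{itemize}
The matrix of $A_x$ is nonnegative, $A_xC\subseteq C$, and $\norm{A_x}\le\sqrt2$. With $\kappa=1/100$, define
\begin{equation}\label{eq:G}
G_x(y)=\max_{u\in Q}\ \ip{y}{u}-\tfrac12\norm u^2+\kappa\ip{u}{A_xu+e_\varnothing}.
\end{equation}
By Lemma~\ref{lem:env}, the maximizer $u^x=u^x(y)$ equals $\nabla G_x(y)$ and satisfies
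\begin{equation}\label{eq:fix}
u^x=\Pi_Q\big(y+\kappa\,b_x(u^x)\big),\qquad\text{where}\quad b_x(u)=A_xu+e_\varnothing+A_x^\top u .
\end{equation}
For $u\in Q$, every block of $b_x(u)$ has norm at most $3$. We write $\bar u=\bar u(y)=\frac1n\sum_xu^x(y)$.

\paragraph{Gradients stay in the known subtree}
Think of $S$ as the part of the tree that the optimizer has discovered. Let $Y(S)$ be the set of $y\in E$ such that, in every block $(j,k)$ with $j\ge1$ and for every $h\in X^{j-1}$,
\begin{equation}\label{eq:Y}
\ip{y}{e_{hx}}\le0\ \text{ whenever }hx\notin S,
\qquad\text{and}\qquad
\ip{y}{g_h}\le2^{-k}\sum_{x:\,hx\in S}\ip{y}{e_{hx}} .
\end{equation}
This is a convex cone, and it contains $V(S)$. The second condition says that the known children of $h$ account for all of the common direction $g_h$. The next claim is the key property of the construction.

\begin{claim}\label{cl:leak}
If $S$ is $x$-closed and $y\in Y(S)$, then $u^x(y)\in Q(S)$.
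\end{claim}
\begin{proof}
We first show that $\Pi_C$ maps $Y(S)$ into $C(S)$. Generators of $C$ in different blocks, or with different parents, are orthogonal. So we may project separately onto each group of siblings. There is nothing to prove in the first block.

Fix $p\in Y(S)$, a block $(j,k)$ with $j\ge1$, and a parent $h$. Put $\gamma=2^{-k}$, $p_a=\ip{p}{e_{ha}}$ and $p_*=\ip{p}{g_h}$. The projection is $\sum_a\pi_av_{ha}$, summed over the letters $a$ with $ha\in\cT$, where $\pi\ge0$ minimizes
\[
\sum_a(\pi_a-p_a)^2+\Big(\gamma\sum_a\pi_a-p_*\Big)^2 .
\]
The optimality conditions are
\[
\pi_a=\max\{0,p_a+\tau\},\qquad\text{where}\quad\tau=\gamma\Big(p_*-\gamma\sum_a\pi_a\Big).
\]
Suppose that $\tau>0$. Then $\sum_a\pi_a\ge\sum_{a:\,ha\in S}p_a\ge p_*/\gamma$ by \eqref{eq:Y}, which gives $\tau\le0$, a contradiction. Thus $\tau\le0$. If $ha\notin S$, then $p_a\le0$ and so $\pi_a=0$, as required. By Lemma~\ref{lem:cone}, it follows that $\Pi_Q$ maps $Y(S)$ into $Q(S)$.

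Next we show that $b_x(u)\in Y(S)$ for all $u\in C(S)$. Since $S$ is $x$-closed, $A_xu+e_\varnothing\in C(S)$. For the transpose, note that $A_x^\top v_\varnothing=0$, and take a generator $v_{ha}$ with $ha\in S$. If it lies in block $(j,k+1)$, then $A_x^\top v_{ha}=e_{ha}+2^{-k-2}g_h$ in block $(j,k)$. If it lies in block $(j,0)$, then $A_x^\top v_{ha}$ is a nonnegative multiple of $e_h$, and $h\in S$. Both vectors satisfy \eqref{eq:Y}.

Therefore the contraction in \eqref{eq:fix} maps the closed set $Q(S)$ into itself, and its fixed point lies there.
\end{proof}

\paragraph{Stationary points require a leaf}
Up to a small perturbation, the loss of example $x$ will be $\frac12\norm y^2-G_x(y)$. The average gradient is then $y-\bar u(y)$. We show that it is large as long as no leaf is known.

\begin{claim}\label{cl:stat}
Let $S$ be a subtree that is $x_0$-closed for some $x_0\in X$ and contains no leaf of $\cT$. Assume that every word has at most $s$ children in $S$. Then $\norm{y-\bar u(y)}>10^{-3}$ for all $y\in Y(S)$.
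\end{claim}
\begin{proof}
Suppose that $\norm{y-\bar u}\le10^{-3}$. Since $\bar u\in Q$ and projections are $1$-Lipschitz, \eqref{eq:fix} gives
\begin{equation}\label{eq:close}
\norm{u^x_\ell-\bar u_\ell}\le10^{-3}+3\kappa=0.031\qquad\text{for all $x$ and $\ell$.}
\end{equation}
By Claim~\ref{cl:leak}, $u^{x_0}\in Q(S)$, so $u^{x_0}$ vanishes on the last block. Hence some block has $\norm{\bar u_\ell}<1/2$. Let $\ell$ be the first such block, and define the average forward pull
\[
w=\frac1n\sum_x(A_xu^x+e_\varnothing)_\ell\ \in C .
\]

By \eqref{eq:close}, $\norm{u^x_\ell}<1$ for every $x$. So in block $\ell$, the projection in \eqref{eq:fix} is the projection onto the cone. Lemma~\ref{lem:cone} gives $\ip{w}{u^x}\ge\ip wy+\kappa\ip{w}{b_x(u^x)}$. Both $w$ and $A_x^\top u^x$ have nonnegative coordinates, so averaging over $x$ yields
\[
\ip{w}{\bar u-y}\ge\kappa\norm w^2 .
\]
Hence $\norm w\le10^{-3}/\kappa=0.1$. We reach a contradiction by showing that $\norm w>0.1$.

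If $\ell$ is the first block, then $w=e_\varnothing$. Otherwise let $p=\bar u_{\ell-1}$, so that $\norm p\ge1/2$, and let $\bar A=\frac1n\sum_xA_x$. By \eqref{eq:close},
\[
\norm w\ge\norm{\bar Ap}-0.031\sqrt2\ge\norm{\bar Ap}-0.044 .
\]
It remains to show that $\norm{\bar Ap}\ge0.15$. For a halving step, $\norm{\bar Ap}\ge\norm p/2\ge1/4$.

For a branching step, let $\Pi_e$ denote the projection onto the span of the vectors $e_h$. Every word of $\cT$ that is not a leaf has at least $n/2$ children, so $\ip{\bar Ap}{g_h}\ge\ip{p}{e_h}/2\ge0$. Thus $\norm{\bar Ap}\ge\norm{\Pi_ep}/2$. Now let $q=u^{x_0}_{\ell-1}\in C(S)$. Each $g$-coordinate of $q$ is $2^{-J}$ times a sum of at most $s$ of its $e$-coordinates, and these sums are over disjoint sets. Since $2^{-J}\sqrt s\le1$, the Cauchy--Schwarz inequality gives $\norm{\Pi_eq}\ge\norm q/\sqrt2$. Using \eqref{eq:close} twice,
\[
\norm{\Pi_ep}\ge\frac{0.5-0.031}{\sqrt2}-0.031\ge0.3 . \qedhere
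\]
\end{proof}

\paragraph{The hard problem}
We now place $E$ inside a much larger space. A query will have a small accidental component along undiscovered directions, and we add a shift to absorb it.

Let $z\in E$ have all its $e$-coordinates equal to $1$ and all its $g$-coordinates equal to $3n$. If $\norm p\le1$, then $p-z$ has $e$-coordinates in $[-2,0]$ and $g$-coordinates at most $-2n$. Hence
\begin{equation}\label{eq:z}
p-z\in Y(S)\qquad\text{for every subtree $S$ and every $\norm p\le1$.}
\end{equation}
Let $\eta=10^{-4}/(\norm z\sqrt M)$. Note that $E$, $z$ and $\eta$ do not depend on the tree. For a linear isometry $U:E\to\R^d$, define
\[
\rho(W)=\sqrt{1+\norm W^2},\qquad
y(W)=U^\top W-\eta\rho(W)z,\qquad
F_x(W)=\tfrac12\norm W^2-G_x(y(W)).
\]
Let $F$ be the average of the $F_x$. With $u^x=u^x(y(W))$, we have
\begin{equation}\label{eq:grad}
\nabla F_x(W)=W-Uu^x+\eta\ip{z}{u^x}\frac{W}{\rho(W)} .
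\end{equation}

\begin{claim}\label{cl:problem}
Let $\lambda=6000\eps$. The functions $f_x(W)=\frac{\lambda^2}{3}F_x(W/\lambda)$ form a problem. If $\lambda W$ is a solution of it, then $\norm{y(W)-\bar u(y(W))}\le10^{-3}$.
\end{claim}
\begin{proof}
We have $\norm{u^x}\le\sqrt M$, so the last term of \eqref{eq:grad} has norm at most $10^{-4}$. The maps $\rho$ and $W/\rho$ are $1$-Lipschitz, and $u^x(y(W))$ is $1.04$-Lipschitz in $W$. It follows that $F_x$ is $3$-smooth and that $\norm{\nabla F_x-\nabla F}\le3\sqrt M$.

Taking $u=0$ in \eqref{eq:G} shows that $F_x(0)\le0$. Also, for $u\in Q$,
\[
\ip{y(W)}{u}\le\sqrt M\norm W+10^{-4}(1+\norm W)
\qquad\text{and}\qquad
-\tfrac12\norm u^2+\kappa\ip{u}{A_xu+e_\varnothing}\le\kappa .
\]
Hence $F_x\ge-\frac12(\sqrt M+10^{-4})^2-0.02\ge-M$. After rescaling, the smoothness is at most $1$, the noise is at most $\lambda\sqrt M\le1$, and the initial gap is at most $\lambda^2M/3\le1$.

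If $\lambda W$ is a solution, then $\norm{\nabla F(W)}\le3\eps/\lambda=5\cdot10^{-4}$. By \eqref{eq:grad}, $\norm{W-U\bar u}\le6\cdot10^{-4}$, and in particular $\rho(W)\le2+\sqrt M\le3\sqrt M$. Therefore
\[
\norm{y(W)-\bar u}\le\norm{W-U\bar u}+\eta\rho(W)\norm z\le9\cdot10^{-4}. \qedhere
\]
\end{proof}

Queries to $f_x$ and to $F_x$ differ only by a fixed rescaling. From now on we describe the algorithm, including its output, in the scale of $F_x$.

\paragraph{Simulating the algorithm}
Let $S_t$ be the set of words of $\cT$ that are subsequences of $r_1\cdots r_t$. It is a subtree in which every word has at most $s$ children. It is also $r_t$-closed. Indeed, suppose that $h\in S_t$ and $hr_t\in\cT$. Then $h$ does not end with $r_t$, so $h$ is already a subsequence of $r_1\cdots r_{t-1}$.

Define $F^S_x$ in the same way as $F_x$, with $Q(S)$ in place of $Q$ in \eqref{eq:G}. We use three facts about it.
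\begin{enumerate}
\item[(a)] It depends on $U$ only through the restriction of $U$ to $V(S)$, because $\ip{y(W)}{u}=\ip{W}{Uu}-\eta\rho(W)\ip zu$.
\item[(b)] If $S$ is $x$-closed, it depends on $\cT$ only through $S$, because $S$ then determines $A_x$ on $V(S)$.
\item[(c)] If $S$ is $x$-closed and $y(W)\in Y(S)$, then $F_x^S$ and $F_x$ have the same value and gradient at $W$. This holds because the two maximizers agree, by Claim~\ref{cl:leak}.
\end{enumerate}
The \emph{simulated run} of an algorithm answers query $t$ using $F^{S_t}_{r_t}$ instead of $F_{r_t}$.

\begin{claim}\label{cl:sim}
For every $\delta>0$ there is a dimension $d$, depending only on $n,T,\eps,\delta$, with the following property. Fix any tree and any algorithm, oblivious or not, and let $U$ be a uniformly random isometry. With probability at least $1-\delta$, both of the following hold:
\begin{enumerate}
\item the real and simulated runs coincide;
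\item if no leaf is a subsequence of $r$, then the output is not a solution.
\end{enumerate}
\end{claim}
\begin{proof}
Fix the coins and consider the simulated run. Put $S_{T+1}=S_T$ and $m=\dim E$. Fix $t\le T+1$ and a subtree $S$. The sets $S_1,S_2,\dots$ are increasing. So by (a), the restriction of $U$ to $V(S)$ determines whether $S_t=S$, and in that case it also determines $W_t$.

Condition on a value of this restriction for which $S_t=S$. For each unit vector $a\in E$ orthogonal to $V(S)$, the vector $Ua$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. Write $U^\top W_t=v+v'$, with $v\in V(S)$ and $v'\perp V(S)$. Then $\EE\norm{v'}^2\le m\norm{W_t}^2/(d-m)$. By Markov's inequality, $\norm{v'}\le\eta\rho(W_t)$ except with probability $m/(\eta^2(d-m))$. When this bound holds, \eqref{eq:z} gives
\[
y(W_t)=v+\big(v'-\eta\rho(W_t)z\big)\in Y(S).
\]

Take $d\ge m+(T+1)m/(\eta^2\delta)$. By a union bound, with probability at least $1-\delta$ we have $y(W_t)\in Y(S_t)$ for all $t\le T+1$. On this event the two runs coincide, by (c) and induction on $t$. If no leaf is a subsequence of $r$, then Claim~\ref{cl:stat} applies to $S_T$ and $y(W_{T+1})$. By Claim~\ref{cl:problem}, the output is not a solution.
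\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:main}
Let $R=D\log\frac{nD}{4eT}$ and $\delta>0$. There is a dimension $d$ such that the following holds. For every set $\cR$ of fewer than $2^R$ orders, there is a distribution over problems in dimension $d$ on which every optimizer, given any order in $\cR$, finds a solution with probability at most $\delta$. In particular:
\begin{enumerate}
\item this holds for the set of all orders with $K(r)<R$;
\item the order of every correct oblivious algorithm has entropy at least $R/4$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\cB$ be the set of subsequences of length $D$ of the orders in $\cR$. Then
\[
|\cB|\le|\cR|\binom TD<2^R\Big(\frac{eT}{D}\Big)^D=\Big(\frac n4\Big)^D .
\]
Use the tree $\cT(\cB)$ and a uniformly random $U$. No order in $\cR$ contains a leaf, so Claim~\ref{cl:sim} gives the main statement. The first consequence follows from Kraft's inequality.

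For the second, take $\delta=1/4$, and let $\cR$ be the set of orders that the algorithm draws with probability above $2^{-R}$ in dimension $d$. Its success probability on our distribution is at most $\Pr[r\notin\cR]+1/4$. Hence $\Pr[r\notin\cR]\ge1/4$, and the entropy is at least $R/4$.
\end{proof}

\subsection{Adaptive orders}
If the order depends on the answers, then pruning the tree changes the orders that we need to defeat. We prune repeatedly, and use the fact that the tree only shrinks to bound the number of orders that ever appear.

\begin{theorem}\label{thm:adaptive}
Suppose that a correct algorithm, not necessarily oblivious, uses at most $R'$ random bits in total. Then
\[
R'\ge D\big(\log(n/4)-T\log(T+1)\big).
\]
\end{theorem}
\begin{proof}
Suppose instead that $2^{R'}(T+1)^{DT}<(n/4)^D$. There are finitely many trees and coin strings. So for small enough $\delta$, a single $U$ satisfies the conclusions of Claim~\ref{cl:sim} for all trees and all coin strings. Fix this $U$.

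Start with $\cB=\emptyset$ and repeat the following step. If for some coin string the order of the simulated run on $\cT(\cB)$ contains a leaf as a subsequence, add that leaf to $\cB$. Each step adds a new word, and the trees form a decreasing sequence.

We bound the number of orders that occur up to any stage. Fix the coins and a prefix $r_1\cdots r_t$. The prefix and $S_t$ determine $S_1,\dots,S_t$, so by (b) they determine $r_{t+1}$. The set $S_t$ is nonempty and has at most $\sum_{j\le D}\binom Tj\le(T+1)^D$ words. For a fixed prefix it only shrinks as the tree shrinks, so it takes at most $(T+1)^D$ values. Hence the prefix has at most $(T+1)^D$ continuations. The coins determine $r_1$, so at most $2^{R'}(T+1)^{D(T-1)}$ orders occur.

Each order has at most $(T+1)^D$ subsequences of length $D$. Thus after every step we have $|\cB|\le2^{R'}(T+1)^{DT}<(n/4)^D$, and $\cT(\cB)$ remains defined. The process must stop. On the final tree, no coin string produces an order that contains a leaf. The algorithm therefore fails on the corresponding problem with probability $1$.
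\end{proof}

\section{A matching upper bound for SGD}\label{sec:upper}
The lower bound uses about $\log T$ blocks to expose the examples that the optimizer has read. We now show that this delay cannot be avoided: a batch remains accurate for $\Omega(\log T)$ steps. For a batch $B$, which may contain repetitions, let $f_B$ be the average of its losses.

\paragraph{Drawing a batch}
Let $b<n$, and let $q$ be the power of two with $nb\le q<2nb$. Fix distinct elements $c_1,\dots,c_b$ of the field with $q$ elements, and draw field elements $a,a'$ uniformly. The values $a+c_ia'$ are uniform and pairwise independent. We read them as integers in $\{0,\dots,q-1\}$ and reduce them modulo $n$ to obtain the batch. This uses $O(\log n)$ bits.

Each element of the batch takes each value with probability within $1/q$ of $1/n$. Let $\xi(W)=\nabla f_B(W)-\nabla f(W)$. For a fixed $W$, this vector has variance at most $1/b$, and its mean has norm at most $n/q\le1/b$. Hence
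\begin{equation}\label{eq:var}
\EE\norm{\xi(W)}^2\le2/b .
\end{equation}

\begin{claim}\label{cl:reuse}
Fix $W_0$, draw $B$ as above, and let $W_{t+1}=W_t-\nabla f_B(W_t)$. Then $\EE\norm{\xi(W_t)}^2\le2\cdot4^{t+1}/b$.
\end{claim}
\begin{proof}
Let $W'_0=W_0$ and $W'_{t+1}=W'_t-\nabla f(W'_t)$. These points do not depend on $B$, so \eqref{eq:var} applies to them. Put $\nu=\sqrt{2/b}$ and $\Delta_t=(\EE\norm{W_t-W'_t}^2)^{1/2}$. We have
\[
W_{t+1}-W'_{t+1}=\big(W_t-\nabla f_B(W_t)\big)-\big(W'_t-\nabla f_B(W'_t)\big)-\xi(W'_t).
\]
So $\Delta_{t+1}\le2\Delta_t+\nu$, and $\Delta_t\le(2^t-1)\nu$. Since $\xi$ is $2$-Lipschitz,
\[
\big(\EE\norm{\xi(W_t)}^2\big)^{1/2}\le\nu+2\Delta_t\le2^{t+1}\nu . \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\eps\le1$ and $T\ge1024\eps^{-4}$. SGD with step size $1$ and a suitable oblivious order is correct, makes at most $T$ queries, and uses
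\[
O\Big(\Big(1+\frac{\eps^{-2}}{\log(T\eps^4)}\Big)\log n\Big)
\]
random bits in total.
\end{theorem}
\begin{proof}
Let $N$ be the power of two in $[8\eps^{-2},16\eps^{-2})$. Set
\[
b=\lfloor T/N\rfloor\ge T\eps^2/32
\qquad\text{and}\qquad
k=\Big\lfloor\tfrac12\log\frac{b\eps^2}{8}\Big\rfloor .
\]
Then $k\ge1$ and $k=\Omega(\log(T\eps^4))$. Assume first that $b<n$. Start at $W_0=0$, take $N$ steps, and draw a new batch every $k$ steps. Output one of $W_0,\dots,W_{N-1}$ uniformly at random.

By smoothness, each step satisfies
\[
f(W_{t+1})\le f(W_t)-\tfrac12\norm{\nabla f(W_t)}^2+\tfrac12\norm{\xi(W_t)}^2,
\]
where $\xi$ refers to the current batch. We sum over $t$ and apply Claim~\ref{cl:reuse} to each batch, conditioned on the earlier ones. This gives
\[
\frac1N\sum_{t<N}\EE\norm{\nabla f(W_t)}^2\le\frac2N+\frac{2\cdot4^k}{b}\le\frac{\eps^2}{2}.
\]
By Markov's inequality, the output is a solution with probability at least $1/2$. We draw $\lceil N/k\rceil$ batches, and choosing the output costs $\log N\le\log b\le\log n$ bits.

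If $b\ge n$, we use the full dataset at every step and output the iterate with the smallest gradient. The same calculation applies with $\xi=0$, and no random bits are needed.
\end{proof}

\paragraph{Convex losses}
If every $f_x$ is convex, then the map $W\mapsto W-\nabla f_B(W)$ is $1$-Lipschitz. The proof of Claim~\ref{cl:reuse} then gives $\Delta_t\le t\nu$, so one batch of size $O(\eps^{-6})$ lasts for the whole run. Thus $O(\log n)$ bits and $O(\eps^{-8})$ queries suffice, and the lower bound needs non-convexity.

\medskip
Combining the two sections, we obtain the tight bound.

\begin{theorem}\label{thm:tight}
Let $\eps$ be sufficiently small, and let $\eps^{-5}\le T\le n^{0.99}\eps^{-2}$. The least entropy of the order of a correct oblivious algorithm with $T$ queries is
\[
\Theta\Big(\Big(1+\frac{\eps^{-2}}{\log T}\Big)\log n\Big).
\]
If also $n\ge16(T+1)^{2T}$, then the same expression gives the least number of random bits of any correct algorithm with $T$ queries. SGD attains the bound in both cases.
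\end{theorem}
\begin{proof}
Since $T\eps^4\ge T^{1/5}$, the upper bound follows from Theorem~\ref{thm:upper}.

For the lower bounds, $s\le T$ gives $D=\Omega(1+\eps^{-2}/\log T)$, and $s\le n$ gives $nD/T=\Omega(n^{0.01}/\log n)$. The range of $T$ implies $n\ge\eps^{-3}$, so $\log\frac{nD}{4eT}=\Omega(\log n)$ for small $\eps$. Theorem~\ref{thm:main} now gives the first statement. If $n\ge16(T+1)^{2T}$, then Theorem~\ref{thm:adaptive} gives $R'\ge\frac12D\log n$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AB} A.~Agarwal and L.~Bottou. A lower bound for the optimization of finite sums. ICML, 2015.

\bibitem{AAK} N.~Agarwal, R.~Anil, T.~Koren, K.~Talwar, and C.~Zhang. Stochastic optimization with laggard data pipelines. NeurIPS, 2020.

\bibitem{AKL} I.~Amir, T.~Koren, and R.~Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.

\bibitem{ALS} I.~Amir, R.~Livni, and N.~Srebro. Thinking outside the ball: Optimal learning with gradient descent for generalized linear stochastic convex optimization. NeurIPS, 2022.

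\bibitem{ACD} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023.

\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 2020.

\bibitem{CG} B.~Chor and O.~Goldreich. On the power of two-point based sampling. \emph{Journal of Complexity}, 1989.

\bibitem{EKZ} N.~Emmenegger, R.~Kyng, and A.~N. Zehmakan. On the oracle complexity of higher-order smooth non-convex finite-sum optimization. AISTATS, 2022.

\bibitem{Fang} C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

\bibitem{GL} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 2013.

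\bibitem{HK} W.~M. Hoza and A.~R. Klivans. Preserving randomness for adaptive algorithms. RANDOM, 2018.

\bibitem{KM} M.~Khan and J.~S. Miller. Forcing with bushy trees. \emph{Bulletin of Symbolic Logic}, 2017.

\bibitem{Kol} A.~Koloskova, N.~Doikov, S.~U. Stich, and M.~Jaggi. On convergence of incremental gradient for non-convex smooth functions. ICML, 2024.

\bibitem{KLMS} T.~Koren, R.~Livni, Y.~Mansour, and U.~Sherman. Benign underfitting of stochastic gradient descent. NeurIPS, 2022.

\bibitem{LV} M.~Li and P.~Vit\'anyi. \emph{An Introduction to Kolmogorov Complexity and Its Applications}. Springer, 4th edition, 2019.

\bibitem{Liu} Z.~Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005, 2026.

\bibitem{MKR} K.~Mishchenko, A.~Khaled, and P.~Richt\'arik. Random reshuffling: Simple analysis with vast improvements. NeurIPS, 2020.

\bibitem{MT} R.~A. Moser and G.~Tardos. A constructive proof of the general Lov\'asz local lemma. \emph{Journal of the ACM}, 2010.

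\bibitem{Sch} G.~Schwartzman. SGD through the lens of Kolmogorov complexity. arXiv:2111.05478, 2021.

\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

\end{thebibliography}
\end{document}
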